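# Dyn-SPIDER: The Optimal Cost of Maintaining Stationary Points of Changing Nonconvex Finite Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

Training sets change, and the models fitted to them must be updated. Variance reduction finds an $\epsilon$-stationary point of an average of $n$ smooth nonconvex losses with $S=\mathcal O(\min\{\sqrt n\,\epsilon^{-2},\epsilon^{-3}\})$ gradients. However, the cost of *maintaining* such a point while losses are replaced has not been determined. We determine it up to universal constants, for large $n$ and small $\epsilon$. For bounded losses, the optimal amortized cost per update is $\Theta(S/n)$, and a warm-started method, Dyn-SPIDER, attains it. If the losses are unbounded, or if every update has a hard budget, the optimal cost is larger by a factor of $\min\{n,1/\epsilon\}$, and no algorithm beats periodic retraining. We also determine the minimax local regret of online nonconvex learning for every gradient budget. In particular, optimal local regret with window $w$ takes $\Theta(w^{3/2})$ gradients per round, while the algorithm of Hazan, Singh and Zhang uses $\mathcal O(w^2)$. The lower bounds hold for all randomized algorithms and individually smooth losses.

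## 1 Introduction

Many learning systems minimize an empirical risk whose terms change: examples arrive, expire, or are withdrawn by their owners. For convex losses, the previous solution is a provably useful starting point. Neel et al. (2021) analyzed warm-started gradient descent under insertions and deletions. Mavrothalassitis et al. (2024) used variance reduction to minimize all prefix averages of a sequence of strongly convex losses.

For nonconvex losses, the best-studied case is the sliding window. Hazan et al. (2017) introduced local regret, which measures the stationarity of each decision for the average of the last $w$ losses. They proved that its optimal value is $\Theta(w^{-2})$ per round, and attained it with $\mathcal O(w^2)$ gradients of individual losses per round. Hallak et al. (2021) extended this approach to composite and stochastic problems. Guan et al. (2023) studied budgets counted in evaluations of the whole window average, and showed that one evaluation per round is provably insufficient for optimal regret.

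For a fixed training set, much more is known. The recursive estimator of SARAH (Nguyen et al., 2017) and SPIDER (Fang et al., 2018) gives the cost $S$ above, also with constraints (Wang et al., 2019). Matching lower bounds under average smoothness were proved by Fang et al. (2018), Zhou and Gu (2019), and Arjevani et al. (2023). These results do not say how much work can be shared between training sets that differ in a few examples. To our knowledge, both the optimal update cost and the number of individual gradients needed for optimal local regret have remained open.

In this paper, we answer both questions. Table 1 compares the results. Our contributions are the following.

1. We give matching upper and lower bounds on the amortized and worst-case update costs, including their dependence on all problem parameters.
2. We show that a small batch of deletions can cost as much as retraining, even after extensive preprocessing and without any privacy requirement.
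3. We determine the minimax trade-off between local regret and gradients per round.

The algorithms combine known tools, which we credit below. Most of the work lies in the lower bounds.

**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, $[n]=\{1,\dots,n\}$, and $e_j$ is the $j$th standard basis vector. $\Pi_K$ is the projection onto $K$. The constants $c,C$, and those hidden in $\mathcal O,\Omega,\Theta$, are universal from Section 2 on.

**Table 1:** Gradients per update for bounded losses, with $n^{-1}\le\epsilon\le n^{-1/2}$ and the other parameters fixed.

| Method | Amortized | Worst case |
|---|---|---|
| Warm-started gradient descent (Hazan et al., 2017) | $\mathcal O(\epsilon^{-2})$ | $\mathcal O(n\epsilon^{-2})$ |
| Periodic retraining with SPIDER | $\mathcal O(n^{-1/2}\epsilon^{-3})$ | $\mathcal O(n^{-1/2}\epsilon^{-3})$ |
| Dyn-SPIDER | $\mathcal O(n^{-1/2}\epsilon^{-2})$ | no hard bound |
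| Lower bounds (Theorem 3) | $\Omega(n^{-1/2}\epsilon^{-2})$ | $\Omega(n^{-1/2}\epsilon^{-3})$ |

## 2 Basics and Motivation

### 2.1 Dynamic Finite-Sum Problems

There are $n$ slots. At time $t$, slot $i$ holds a component $f_{t,i}:\mathbb R^d\to\mathbb R$, and the objective is
$$F_t(x)=\frac1n\sum_{i=1}^n f_{t,i}(x),\qquad x\in K.$$
The set $K$ is closed, convex and contains $0$. Each update replaces the component in one slot, after which the algorithm outputs $x_t\in K$. A *query* returns the value and gradient, at a chosen point, of any component that has appeared so far. Other computation and memory are free.

For $L$-smooth components, set $\eta=1/(4L)$ and
$$\mathcal P(x,v)=\frac{x-\Pi_K(x-\eta v)}{\eta},\qquad \mathcal GF(x)=\mathcal P(x,\nabla F(x)).$$
When $K=\mathbb R^d$, we have $\mathcal GF=\nabla F$. In general, $\mathcal P(x,\cdot)$ is $1$-Lipschitz.

### 2.2 Local Regret

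In the model of Hazan et al. (2017), the learner chooses $x_t\in K$ and then receives a loss $\ell_t$. The losses are $L$-smooth and $G$-Lipschitz, with $|\ell_t|\le B$ on $K$. With $\ell_t=0$ for $t\le0$, the local regret over $U$ rounds is
$$\mathrm{Reg}_w(U)=\sum_{t=1}^U\|\mathcal GF_t(x_t)\|^2,\qquad F_t=\frac1w\sum_{i=0}^{w-1}\ell_{t-i}.$$
This is a dynamic finite sum with $n=w$ slots updated in cyclic order.

## 3 Dyn-SPIDER

We first state the assumptions and the method. We then explain why it saves queries and give its guarantees. All proofs are in the Supplementary Material.

### 3.1 Settings and Assumptions

**Definition 1.** An algorithm *maintains $\epsilon$-stationarity* if $\mathbb E\|\mathcal GF_t(x_t)\|^2\le\epsilon^2$ for every $t$, on every admissible instance in every dimension.

- It has *amortized cost* $A$ if, for all $U$, it makes at most $P+AU$ queries in expectation through $U$ updates.
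- It has *worst-case cost* $W$ if it makes at most $P$ queries at time $0$ and at most $W$ after each update.

The allowance $P$ is arbitrary, but independent of $U$ and $d$.

**Assumption 1.**

1. **Smoothness:** Every component has an $L$-Lipschitz gradient.
2. **Bounded gradients:** Every component is $G$-Lipschitz.
3. **Initial gap:** $F_t(0)-\inf_KF_t\le\Delta$ for every $t$.
4. **Bounded differences:** Any two components differ by at most $B$ on $K$, where $B\in[\Delta,\infty]$.

We also assume $\epsilon\le G$ and $\Lambda:=L\Delta/G^2\ge1$.

**Remark 1.** Losses with values in $[0,\Delta]$ have $B=\Delta$, and $B=\infty$ removes the fourth condition. That condition allows a common unbounded regularizer.

The results are expressed through
$$S=\min\Big\{\sqrt n,\frac G\epsilon\Big\}\frac{L\Delta}{\epsilon^2},\qquad a=\min\Big\{n,\frac G\epsilon\Big\}.$$
Here $S$ is the order of the cost of training once.

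Given an accuracy $\theta\le G$, let $M=\min\{n,\lceil G^2/\theta^2\rceil\}$ and $q=\lceil\sqrt M\rceil$. Let $\mathrm{Est}_h(F,x)$ be the exact gradient if $M=n$, and otherwise the mean of $2^hM$ sampled component gradients. Its mean squared error is at most $2^{-h}\theta^2$. All sampled indices are uniform and independent.

---

**Algorithm 1: Dyn-SPIDER**

**Run**$(F,y,H)$:

1. Set $y_0=y$. For $\tau=0,\dots,Hq-1$:
   - If $q$ divides $\tau$, set $v_\tau=\mathrm{Est}_0(F,y_\tau)$.
   - Otherwise, draw $q$ indices $I_\tau$ and set $v_\tau=v_{\tau-1}+\frac1q\sum_{i\in I_\tau}[\nabla f_i(y_\tau)-\nabla f_i(y_{\tau-1})]$.
   - Set $y_{\tau+1}=\Pi_K(y_\tau-\eta v_\tau)$.
2. Return $y'=y_{Hq}$ and a uniformly random $\tilde x$ among $y_0,\dots,y_{Hq-1}$.

**Descend**$(F,y)$: for $h=0,1,\dots$:

1. Set $(y,\tilde x)\leftarrow\mathrm{Run}(F,y,2^h)$.
2. If $\|\mathcal P(\tilde x,\mathrm{Est}_h(F,\tilde x))\|\le16\theta$, return $(y,\tilde x)$.

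**Main loop:** set $\theta=\epsilon/36$, $r=\lceil\epsilon n/(8G)\rceil$ and $y=0$. At each time $t\ge0$:

1. If $r$ divides $t$, set $(y,\tilde x)\leftarrow\mathrm{Descend}(F_t,y)$.
2. Output $x_t=\tilde x$.

---

### 3.2 Core Idea

One update has two effects:
$$\|\mathcal GF_t(x)-\mathcal GF_{t-1}(x)\|\le\frac{2G}n,\qquad |F_t(x)-F_{t-1}(x)|\le\frac Bn.\tag{1}$$
By the first inequality, a solution stays valid for about $n/a$ updates. Retraining this often costs $Sa/n$ per update.

The second inequality limits the total descent available to a warm-started method, as observed by Hazan et al. (2017). We therefore want a solver whose cost is proportional to the descent it actually achieves. Run is projected SPIDER with a constant step size (Wang et al., 2019), and Descend validates its output in the spirit of Ghadimi and Lan (2013). Doubling the run length and the validation batch together makes the validation errors summable, so no logarithm is lost.

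### 3.3 Convergence Rate Analysis

**Lemma 1.** Run makes at most $3Hq^2$ queries, and
$$\mathbb E\|\mathcal GF(\tilde x)\|^2\le\frac{28L}{Hq}\,\mathbb E[F(y)-F(y')]+6\theta^2 .$$

**Lemma 2.** Descend$(F,y)$ terminates almost surely. Its output $(y',\tilde x)$ satisfies $\mathbb E\|\mathcal GF(\tilde x)\|^2\le(18\theta)^2$, and its expected number of queries is at most
$$6q^2+\frac{2qL}{\theta^2}\,\mathbb E[F(y)-F(y')].$$

**Theorem 1.** Under Assumption 1, both of the following methods maintain $\epsilon$-stationarity with $P=\mathcal O(S)$, even if the updates depend on earlier outputs.

1. Dyn-SPIDER has amortized cost $\mathcal O(SB/(n\Delta))$ when $B<\infty$.
2. Periodic retraining has amortized cost $\mathcal O(Sa/n)$ and worst-case cost $\mathcal O(1+Sa/n)$.

For a budget of $k\ge1$ queries per round in the model of Section 2.2, define
$$\mu=\min\Big\{\frac{LB}{k\sqrt w},\ \Big(\frac{GLB}{kw}\Big)^{2/3}\Big\}.$$

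**Theorem 2.** Suppose $G^2\le LB$. There is a learner that makes at most $k$ queries in each round and satisfies
$$\mathbb E\,\mathrm{Reg}_w(U)=\mathcal O\big(U(G^2/w^2+\mu)\big).$$

## 4 Lower Bounds

In this section, we show that these guarantees cannot be improved. All hard instances are drawn before the interaction starts.

**Theorem 3.** Let $K=\mathbb R^d$, $n\ge\max\{4,\Lambda^2\}$ and $\epsilon\le cG/\Lambda$. Every randomized algorithm that maintains $\epsilon$-stationarity under Assumption 1 has
$$A=\Omega\Big(\frac Sn\min\Big\{a,\frac B\Delta\Big\}\Big),\qquad W=\Omega\Big(1+\frac{Sa}n\Big).$$

Both bounds match Theorem 1. The worst-case bound holds even for $B=\Delta$, so the saving of Dyn-SPIDER cannot be obtained under a hard budget.

**Theorem 4.** In the setting of Theorem 3, let $B=\infty$. There is a random instance with a random set of $\mathcal O(n/a)$ components to delete, such that the averages before and after deletion satisfy Assumption 1 and the following holds. If an algorithm makes at most $caS$ queries before the set is revealed and at most $cS$ afterward, its output $x$ has $\mathbb E\|\nabla F(x)\|^2>\epsilon^2$ for the remaining average $F$.

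**Theorem 5.** Suppose $G^2\le LB$, $w\ge\max\{2,(LB/G^2)^4\}$ and $U\ge2w$. For every randomized learner making at most $kU$ queries in total, there is an instance with compact $K$ on which
$$\mathbb E\,\mathrm{Reg}_w(U)=\Omega\big(U(G^2/w^2+\mu)\big).$$

Solving $\mu=\mathcal O(G^2/w^2)$ for $k$ gives the following.

**Corollary 1.** Under these conditions, $\Theta(LBw^{3/2}/G^2)$ queries per round are necessary and sufficient for the optimal local regret $\mathcal O(UG^2/w^2)$.

**Remark 2.** The construction places hard chains behind mutually exclusive *doors*. The chains never change. An update alters only a weak force that pulls toward one door. With wide doors, this force lifts the iterate out of a solved chain and into a new one, which gives the amortized bound. With one narrow hidden door, a small change in value releases a long descent, which gives the worst-case bound.

We use the chains and soft projection of Carmon et al. (2020), random hidden directions as in Woodworth and Srebro (2016), and the device of Arjevani et al. (2023) that confines noise to the last active link. To make every component smooth, we spread each hidden direction over many components. This also gives a static $\Omega(S)$ bound under individual smoothness. Such spreading may have appeared in recent work on the static problem, and we claim no priority for that case.

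## 5 Conclusion

We determined the amortized and worst-case query costs of maintaining stationary points of changing finite sums, and the gradient cost of local regret. Warm starts give a polynomial saving for bounded losses when cost or error is averaged over time. With unbounded losses, or with a hard budget and a guarantee at every time, periodic retraining is optimal. The lower bounds use high dimension, and the fixed-dimensional problem remains open.

---

# Supplementary Material

## A Proofs of the Upper Bounds

Throughout, $q\le2\min\{\sqrt n,G/\theta\}$.

### A.1 Proof of Lemma 1

An epoch of $q$ steps costs at most $M+2q^2\le3q^2$ queries. Let $\xi_\tau=v_\tau-\nabla F(y_\tau)$ and $p_\tau=\mathcal P(y_\tau,v_\tau)$, so that $y_{\tau+1}=y_\tau-\eta p_\tau$. Write $\bar\xi$ and $\bar p$ for the averages of $\mathbb E\|\xi_\tau\|^2$ and $\mathbb E\|p_\tau\|^2$ over the $Hq$ steps.

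At the start of an epoch, $\mathbb E\|\xi_\tau\|^2\le\theta^2$. At the other steps, $\xi_\tau-\xi_{\tau-1}$ has conditional mean zero and conditional second moment at most $L^2\eta^2\|p_{\tau-1}\|^2/q$. Each increment affects at most $q$ steps, so
$$\bar\xi\le\theta^2+\bar p/16.$$

The projection inequality gives $\langle v_\tau,p_\tau\rangle\ge\|p_\tau\|^2$. With smoothness and Young's inequality, this yields
$$F(y_{\tau+1})\le F(y_\tau)+\frac\eta2\|\xi_\tau\|^2-\frac{3\eta}8\|p_\tau\|^2 .$$
Put $X=\mathbb E[F(y)-F(y')]/(\eta Hq)$. Summing gives $\frac{11}{32}\bar p\le X+\theta^2/2$. Therefore
$$\mathbb E\|\mathcal GF(\tilde x)\|^2\le2\bar p+2\bar\xi\le\tfrac{17}8\bar p+2\theta^2\le7(X+\theta^2/2)+2\theta^2 .$$
Substituting $\eta=1/(4L)$ proves the claim. ∎

### A.2 Proof of Lemma 2

Let $\pi_h$ be the probability that stage $h$ is entered. Let $d_h$ be the expected decrease of $F(y)$ in that stage, counted as zero if the stage is not entered. Conditionally on entering stage $h$, Markov's inequality bounds the rejection probability by
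$$\frac{\mathbb E\|\mathcal GF(\tilde x)\|^2+\theta^2}{128\theta^2}.$$
Lemma 1 then gives
$$2^h\pi_{h+1}\le\frac7{32}\frac{Ld_h}{q\theta^2}+\frac7{128}2^h\pi_h .$$

Set $Z_m=\sum_{h\le m}2^h\pi_h$ and $Y_m=\frac L{q\theta^2}\sum_{h<m}d_h$. Summing over $h<m$ gives $(Z_m-1)/2\le\frac7{32}Y_m+\frac7{128}Z_m$, and hence
$$Z_m\le\tfrac{28}{57}\big(\tfrac{16}7+Y_m\big)\le\tfrac12(3+Y_m).$$
The decreases telescope to at most $F(y)-\inf_KF$, so $Z_\infty<\infty$. Thus the expected number of steps is finite.

Since $\|v_\tau\|\le2qG$, each step changes $F$ by a bounded amount. Dominated convergence gives $\sum_hd_h=\mathbb E[F(y)-F(y')]$. Stage $h$ costs at most $4\cdot2^hq^2$ queries, which proves the cost bound.

Finally, $\|\mathcal GF(\tilde x)\|$ is at most $16\theta$ plus the norm of the last validation error. The square of that norm is at most the sum of the squared validation errors over all entered stages. This sum has expectation at most $\sum_h2^{-h}\theta^2=2\theta^2$. Minkowski's inequality completes the proof. ∎

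### A.3 Proof of Theorem 1

Each call uses fresh randomness on an objective fixed before the call. Lemmas 1 and 2 therefore apply conditionally on the past.

*Dyn-SPIDER.* An output is at most $r-1$ updates old. By (1) and Lemma 2, its root mean squared stationarity error is at most $18\theta+2G(r-1)/n\le\epsilon$.

During $U$ updates, the changes of objective raise the value at the working point $y$ by at most $UB/n$ in total. Also, $\inf F_U\ge\inf F_0-UB/n$. Hence
$$\sum_{\text{calls}}\big[F_t(y)-F_t(y')\big]\le F_0(0)-\inf_KF_0+\frac{2UB}n.\tag{2}$$
By Lemma 2, the expected total cost is at most
$$6q^2\Big(1+\frac Ur\Big)+\frac{2qL}{\theta^2}\Big(\Delta+\frac{2UB}n\Big).$$
We have $1/r=\mathcal O(a/n)$ and $q^2a=\mathcal O(qG^2/\epsilon^2)=\mathcal O(S)$. Since $B\ge\Delta$, the total is $\mathcal O(S+USB/(n\Delta))$.

*Retraining.* Take $H=\lceil28L\Delta/(q\theta^2)\rceil$. Then Run$(F_t,0,H)$ costs $\mathcal O(S)$ and gives $\mathbb E\|\mathcal GF_t(\tilde x)\|^2\le7\theta^2$. Perform it at time $0$.

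Afterward, use background rebuilding (Overmars, 1983). In each block of $r$ updates, freeze the objective after the first update, spread one run evenly over the block, and publish its result after the last update. An output is then at most $2(r-1)$ updates old. By (1), its root mean squared error is at most $\sqrt7\theta+\epsilon/2\le\epsilon$. Each block costs $\mathcal O(S)$, which gives both cost bounds. ∎

### A.4 Proof of Theorem 2

Set $\theta^2=G^2/w^2+18\mu$. If $\theta>G$, the bound holds for any decisions. Otherwise, let
$$r=\Big\lceil\frac{\theta w}G\Big\rceil\le\frac{2\theta w}G,\qquad H=\Big\lceil\frac{rLB}{wq\theta^2}\Big\rceil .$$
Divide the rounds into blocks of length $r$. Start with $y=0$, and play $0$ in block 1. For $p\ge0$, execute $(y,\tilde x_p)\leftarrow\mathrm{Run}(F_{pr},y,H)$ during block $p+1$, and play $\tilde x_p$ in block $p+2$.

Since $q\le2G/\theta$ and $G^2\le LB$, the cost of a run divided by $r$ is at most
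$$\frac{3qLB}{w\theta^2}+\frac{3q^2}r\le\frac{9qLB}{w\theta^2}\le\frac{18LB}{w\theta^2}\min\Big\{\sqrt w,\frac G\theta\Big\}\le k .$$
Thus each run fits in its block.

Here $F_0=0$, and one round changes the objective by at most $2B/w$. As in (2), the total decrease is at most $4UB/w$. At most $U/r$ outputs are played, so Lemma 1 gives
$$\sum_pr\,\mathbb E\|\mathcal GF_{pr}(\tilde x_p)\|^2\le\frac{28rL}{Hq}\cdot\frac{4UB}w+6U\theta^2\le118U\theta^2 .$$
Each decision is at most $2r$ rounds old, which adds at most $4Gr/w\le8\theta$ to its stationarity error. This also covers block 1, because $\mathcal GF_0=0$. The expected regret is therefore $\mathcal O(U\theta^2)$. ∎

## B The Hard Instances

### B.1 Basics

Fix a smooth nondecreasing $\gamma:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,3/4]$ and $1$ on $[4/5,\infty)$. Since $\gamma\ge0$ and $\gamma''$ is bounded, $(\gamma')^2\le C\gamma$.

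On any Euclidean space, let $\rho(x)=x/\sqrt{1+\|x\|^2}$. For a unit vector $u$, the function $z(x)=\langle u,\rho(x)\rangle$ satisfies $|z|<1$, $\|\nabla z\|\le1$ and $\|\nabla^2z\|\le6$.

Let $\chi$ be the Moreau envelope, with parameter $1$, of the distance to the centered ball of radius $4$. It is convex, nonnegative, $1$-Lipschitz and $1$-smooth. It vanishes on that ball and satisfies $\chi(x)\ge\|x\|-9/2$.

**Lemma 3.** Let $c_0=1/740$. If $z(x)\le4/5$, then $v=4u-x$ satisfies
$$\|v\|\ge1/6,\qquad\langle\nabla z(x),v\rangle\ge0,\qquad\langle\nabla z(x)-\nabla\chi(x),v\rangle\ge c_0\|v\| .$$

*Proof.* First, $\|v\|\ge z(4u)-z(x)\ge4/\sqrt{17}-4/5\ge1/6$. With $\sigma=\sqrt{1+\|x\|^2}$,
$$\langle\nabla z,v\rangle=\frac{4(1-z^2)}\sigma-\frac z{\sigma^2}\ge\frac{4-4z^2-z}{\sigma^2}\ge\frac1{2\sigma^2}.$$
Convexity gives $-\langle\nabla\chi(x),v\rangle\ge\chi(x)\ge0$. If $\|x\|\le6$, then $1/(2\sigma^2)\ge1/74$ and $\|v\|\le10$. Otherwise, $\chi(x)\ge\|x\|-9/2\ge0.15(\|x\|+4)\ge0.15\|v\|$. ∎

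### B.2 The Construction

Assume $n\ge\Lambda^2$ and fix $0<\delta\le G/\Lambda$. Define
$$\nu=\min\Big\{\Big\lceil\frac n2\Big\rceil,\Big\lfloor\frac{G^2}{\delta^2}\Big\rfloor\Big\},\quad\lambda=\frac{\delta\sqrt\nu}L,\quad T=\Big\lceil\frac{L\Delta}{\delta^2\sqrt\nu}\Big\rceil,\quad Q_0=\frac{T\nu}4 .$$
From $\delta^2\nu\le G^2\le L\Delta$ and $\nu\ge\frac12\min\{n,G^2/\delta^2\}\ge\Lambda^2/2$, we obtain
$$\sqrt\nu\le T,\quad\delta\lambda T\le2\Delta,\quad\delta^2T\le3G^2,\quad Q_0\ge\frac{L\Delta}{6\delta^2}\min\Big\{\sqrt n,\frac G\delta\Big\}.\tag{3}$$

A point is $x=(x^0,x^1,\dots,x^T)$, where $x^0\in\mathbb R^N$ and $x^l\in(\mathbb R^D)^\nu$ for $l\ge1$. The integers $N$ and $D$ are chosen later.

**Chains.** For $j\in[N]$, $l\in[T]$ and $s\in[\nu]$, draw independent uniform unit vectors $\omega_{j,l,s}\in\mathbb R^D$, called *shares*. Set
$$u_{j,l}=\nu^{-1/2}(\omega_{j,l,1},\dots,\omega_{j,l,\nu}),\qquad u_{j,l,s}=\sqrt\nu\,(0,\dots,0,\omega_{j,l,s},0,\dots,0),$$
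where the nonzero entry is in position $s$. Thus $u_{j,l}$ is a unit vector and is the average of $u_{j,l,s}$ over $s$. Define
$$z_{j,l}=\langle u_{j,l},\rho(x^l/\lambda)\rangle,\quad g_{j,l}=\gamma(z_{j,l}),\quad g_{j,0}=1,\quad\Psi_{j,l}=1-\gamma\Big(\sum_{i=l}^Tg_{j,i}\Big),$$
and
$$\Phi_j=-\sum_{l=1}^Tg_{j,l-1}(1+z_{j,l}),$$
$$\Phi_{j,s}=\Phi_j-\sum_{l=1}^T\Psi_{j,l}\,g_{j,l-1}\,\langle u_{j,l,s}-u_{j,l},\rho(x^l/\lambda)\rangle .$$
The average of $\Phi_{j,s}$ over $s$ is $\Phi_j$, and $-2T\le\Phi_j\le0$.

**Doors.** Let $\zeta=\rho(x^0/R)\in\mathbb R^N$. A point *enters door $j$* if $\zeta_j>3/4$. Since $\|\zeta\|<1$, the sets $\{\zeta_j\ge3/4\}$ are disjoint. We place chains behind the doors in a set $\mathcal J$, in one of two ways:

- *Wide:* $\mathcal J=[N]$ and $R=C_1\Delta/\delta$, where $C_1=8\|\gamma'\|_\infty/c_0$.
- *Narrow:* $\mathcal J$ is a single index and $R=\Delta/G$.

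In both versions, $R\ge\Delta/G\ge G/L$.

**Components.** A component has a share index $s$, a weight $\beta\in[0,4]$, and a *key* $\kappa\in\mathbb R^N$ with $\|\kappa\|\le2G/\delta$. It is
$$f_{s,\beta,\kappa}=\varphi+\frac\delta{C_2}\Big[\beta\lambda\sum_{j\in\mathcal J}\gamma(\zeta_j)\Phi_{j,s}-R\langle\kappa,\zeta\rangle\Big],$$
where
$$\varphi=\frac\delta{C_2}\Big[R\chi(x^0/R)+\lambda\sum_{l=1}^T\chi(x^l/\lambda)\Big].$$
The common term $\varphi$ is nonnegative. It vanishes on
$$K_0=\{x:\|x^0\|\le4R,\ \|x^l\|\le4\lambda\text{ for all }l\in[T]\}.$$

### B.3 Regularity

**Lemma 4.** For a sufficiently large universal $C_2$, every component is $L$-smooth and $G$-Lipschitz. Moreover, $|f_{s,\beta,\kappa}-\varphi|$ is at most $\frac\Delta2\max\{1,\|\kappa\|\}$ in the wide version and at most $\frac\Delta2$ in the narrow version. Any average $F$ of components whose mean key has norm at most $1$ satisfies $F(0)-\inf F\le\Delta$.

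*Proof.* We drop the index $j$ and first differentiate in the normalized variables $x^l/\lambda$. Each block of $\nabla\Phi$ has norm $\mathcal O(1)$, and $\nabla^2\Phi$ is block tridiagonal with bounded blocks. Hence $\|\nabla\Phi\|=\mathcal O(\sqrt T)$ and $\|\nabla^2\Phi\|=\mathcal O(1)$.

Write $\Phi-\Phi_s=\sqrt\nu\sum_l\Psi_lp_l$. The function $p_l$ depends only on blocks $l-1$ and $l$. Since $\|u_{l,s}-u_l\|\le\sqrt\nu$ and $\|\nabla g_l\|^2\le Cg_l$,
$$|p_l|\le g_{l-1},\qquad\|\nabla p_l\|\le C\sqrt{g_{l-1}},\qquad\|\nabla^2p_l\|\le C .$$

At a fixed point, let $I=\{l\in[T]:\sum_{i\ge l}g_i<1\}$. For $l\notin I$, the function $\Psi_l$ vanishes nearby. The set $I$ is a terminal segment of $[T]$, so $\sum_{l\in I}g_{l-1}\le2$. The functions $g_i$ use disjoint blocks, so for $l\in I$ the sum $\sum_{i\ge l}g_i$ has gradient and Hessian of norm $\mathcal O(1)$. The same then holds for $\Psi_l$.

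For any unit vector $v=(v^1,\dots,v^T)$, with $v^0=0$, Cauchy–Schwarz gives
$$\sum_{l\in I}|\langle\nabla p_l,v\rangle|\le C\sum_{l\in I}\sqrt{g_{l-1}}\,(\|v^{l-1}\|+\|v^l\|)=\mathcal O(1).$$
Also, $\sum_{l\in I}|p_l|\le2$, and $\sum_l\Psi_l\nabla^2p_l$ is block tridiagonal with bounded blocks. By the product rule, the value, gradient and Hessian of $\sum_l\Psi_lp_l$ are all $\mathcal O(1)$.

Return to the original variables. By (3), the function $\delta\lambda\Phi_{j,s}$ has

- value $\mathcal O(\delta\lambda T)=\mathcal O(\Delta)$,
- gradient $\mathcal O(\delta\sqrt T+\delta\sqrt\nu)=\mathcal O(G)$,
- Hessian $\mathcal O(\delta\sqrt\nu/\lambda)=\mathcal O(L)$.

Multiplication by $\gamma(\zeta_j)$ adds $\mathcal O(\Delta/R)=\mathcal O(G)$ to the gradient bound and $\mathcal O(\Delta/R^2+G/R)=\mathcal O(L)$ to the Hessian bound. At most one door contributes near any point.

The term $\delta R\langle\kappa,\zeta\rangle$ has magnitude at most $\delta R\|\kappa\|$, gradient $\mathcal O(G)$ and Hessian $\mathcal O(G/R)=\mathcal O(L)$. The function $C_2\varphi$ is $\mathcal O(G)$-Lipschitz and $L$-smooth. Choosing $C_2$ large proves the claims about components.

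Replacing every key by the mean key does not change an average. Thus $|F-\varphi|\le\Delta/2$ when the mean key has norm at most $1$, which gives the last claim. ∎

### B.4 Absence of Early Stationary Points

We say that an average *points at* $j\in\mathcal J$ if it equals
$$F=\varphi+\frac\delta{C_2}\Big[\lambda\sum_{i\in\mathcal J}\gamma(\zeta_i)\Phi_i-R\zeta_j\Big].$$

**Lemma 5.** There is a universal $c_1>0$ such that the following holds for $K\in\{\mathbb R^d,K_0\}$. If $F$ points at $j$, $x\in K$ and $z_{j,T}(x)<3/4$, then $\|\mathcal GF(x)\|\ge c_1\delta$.

*Proof.* We find a block, with partial gradient $g$, and a feasible displacement $v$ of that block such that
$$-\langle g,v\rangle\ge\frac{c_0\delta}{2C_2}\|v\|,\qquad\eta\|g\|\le C\|v\| .\tag{4}$$

*Case $\zeta_j\le4/5$.* Take block $0$ and $v=4Re_j-x^0$. By Lemma 3, $\|v\|\ge R/6$, and the regularizer and key together contribute at least $c_0\delta\|v\|/C_2$ to $-\langle g,v\rangle$.

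In the wide version, the partial gradient of the door term has norm at most
$$\frac{2\delta\lambda T\|\gamma'\|_\infty}{C_2R}\le\frac{c_0\delta}{2C_2}.$$
In the narrow version, the door term contributes nonnegatively, because $\Phi_j\le0$ and $\langle\nabla\zeta_j,v\rangle\ge0$. Finally, $\eta\|g\|\le G/L\le R$. This proves (4).

*Case $\zeta_j>4/5$.* Now $\gamma(\zeta_j)=1$ and all other doors are closed. Let $l$ be the first index with $z_{j,l}\le4/5$, so $g_{j,l-1}=1$. As a function of $z_{j,l}$, the chain $\Phi_j$ has derivative at most $-1$.

Take block $l$ and $v=4\lambda u_{j,l}-x^l$. Lemma 3 gives the first part of (4) and $\|v\|\ge\lambda/6$. Since $\|g\|=\mathcal O(\delta)$ and $\delta/L\le\lambda$, the second part follows.

Both choices of $K$ are products over the blocks. Let $p$ be the chosen block of $\mathcal GF(x)$. The projection inequality reads $\langle p-g,v+\eta p\rangle\le0$, and so
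$$-\langle g,v\rangle\le\|p\|(\|v\|+\eta\|g\|).$$
Combining this with (4) proves the lemma. ∎

### B.5 The Cost of Traversing a Chain

**Lemma 6.** Suppose that $\mathcal J$ and the parameters $(s,\beta,\kappa)$ of all components are independent of the shares. Fix $Q$, and take $D\ge128\ln(8QNT\nu)$. For any algorithm, the following holds with probability at least $7/8$. Each of its first $Q$ points, whether query or output, satisfies $z_{j,T}<3/4$ for every $j\in\mathcal J$ whose door was entered by at most $Q_0$ earlier queries.

*Proof.* Suppose $z_{j,l}<3/4$ for all $l\ge p$. Near such a point, $g_{j,l}=0$ for $l\ge p$, and $\Psi_{j,p}=1$. The terms of $\Phi_{j,s}$ with $l>p$ vanish, and its two terms with $l=p$ sum to
$$-g_{j,p-1}\big(1+\langle u_{j,p,s},\rho(x^p/\lambda)\rangle\big).$$
Thus $\Phi_{j,s}$ agrees locally with a *truncated formula* that uses only the shares of links $l<p$ and the single share $\omega_{j,p,s}$.

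We define a simulated run. Each chain has a counter $p_j$, initially $1$, and no share is initially disclosed.

- A query that enters no door of $\mathcal J$ is answered exactly. This needs no shares.
- A query that enters door $j$ with $p_j=T+1$ is answered exactly. All shares of that chain are already disclosed.
- A query with share index $s$ that enters door $j$ with $p_j\le T$ discloses $\omega_{j,p_j,s}$, and is answered by the truncated formula for $p=p_j$. If more than $\nu/4$ shares of that link are now disclosed, we disclose the rest of them and increment $p_j$.

Every answer in this run depends only on disclosed shares. Conditionally on the past, the undisclosed shares therefore remain independent and uniform. For a uniform unit vector $\omega\in\mathbb R^D$ and fixed $\xi$, the spherical cap bound gives
$$\Pr(\langle\omega,\xi\rangle>\|\xi\|/8)\le e^{-D/128}.$$

For a point $x$ and a link $l$, write $\rho(x^l/\lambda)=(\xi_1,\dots,\xi_\nu)$. By a union bound, with probability at least $7/8$, each of the first $Q$ points satisfies $\langle\omega_{j,l,s},\xi_s\rangle\le\|\xi_s\|/8$ for every share undisclosed when that point is chosen.

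At that moment, at most $\nu/4$ shares of any link $l\ge p_j$ are disclosed. Since $\sum_s\|\xi_s\|^2<1$, Cauchy–Schwarz gives
$$z_{j,l}\le\nu^{-1/2}\sqrt{\nu/4}+\tfrac18<\tfrac34\qquad(l\ge p_j).$$
On this event, the simulated answers are exact, so the simulated and true runs coincide by induction. Each increment of $p_j$ takes more than $\nu/4$ queries entering door $j$. After at most $Q_0=T\nu/4$ such queries, we still have $p_j\le T$. ∎

## C Proofs of the Lower Bounds

Let $n_0=\nu\lfloor\lceil n/2\rceil/\nu\rfloor\ge n/4$. Give the last $n_0$ slots weight $\beta=n/n_0$, using each share index equally often. Give the other slots weight $0$. The average then points at $j\in\mathcal J$ whenever the mean key is $e_j$.

Updates change only keys. In each proof, $D$ is chosen last, large enough for Lemma 6 to cover the stated queries and all outputs.

### C.1 Proof of Theorem 3

Take $\delta=2\epsilon/c_1$. For small enough $c$, we have $\delta\le G/(4\Lambda)$, and (3) gives $Q_0=\Omega(S)$.

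*Amortized cost.* Use the wide version, and let
$$r=\Big\lceil\frac n{\min\{G/\delta,B/\Delta\}}\Big\rceil\le n.$$
All keys are initially zero. In phase $j=1,\dots,N$, change the keys of slots $1,\dots,r$ to $(n/r)e_j$, one per update.

The mean key always has norm at most $1$, and each key has norm at most $\min\{G/\delta,B/\Delta\}$. Lemma 4 therefore verifies Assumption 1. At time $jr$, the objective points at $j$.

Suppose $Ar<Q_0/16$. Choose $N$ so large that $P+ANr\le NQ_0/16$. By Markov's inequality, the algorithm makes at most $NQ_0/2$ queries with probability at least $7/8$. In that case, at least $N/2$ doors are entered at most $Q_0$ times each.

By Lemmas 5 and 6, with probability at least $3/4$, at least half of the outputs $x_{jr}$ have gradient norm at least $2\epsilon$. Hence
$$\frac1N\sum_{j=1}^N\mathbb E\|\nabla F_{jr}(x_{jr})\|^2\ge\frac32\epsilon^2,$$
a contradiction. Thus $A\ge Q_0/(16r)=\Omega(S\min\{a,B/\Delta\}/n)$.

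*Worst-case cost.* Use the narrow version with $\mathcal J=\{J\}$, where $J$ is uniform in $[N]$ and $N\ge8P$. Let $r=\lceil n\delta/G\rceil$. Starting from zero keys, change the keys of slots $1,\dots,r$ to $(n/r)e_J$. By Lemma 4, Assumption 1 holds even with $B=\Delta$.

Until door $J$ is entered, preprocessing coincides with its run on the instance with no chains. That run is independent of $J$ and enters at most $P$ doors. Hence preprocessing enters door $J$ with probability at most $1/8$.

If $Wr\le Q_0$, Lemmas 5 and 6 give $\|\nabla F_r(x_r)\|\ge2\epsilon$ with probability at least $3/4$, a contradiction. Therefore $W>Q_0/r=\Omega(Sa/n)$. A positive hard query budget is at least $1$, which completes the proof. ∎

### C.2 Proof of Theorem 4

Use the wide version with the same $\delta$. Set $r=\lceil n\delta/G\rceil\le n/2$ and $N=\lfloor n/(2r)\rfloor=\Omega(a)$. Change the nonzero weights to $(n-r)/n_0$.

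Split the first $Nr$ slots, which have weight zero, into $N$ groups of size $r$. With $\mathbf 1=\sum_{j=1}^Ne_j$, give the slots in group $j$ the key
$$\mathbf 1-\frac{n-r}r\,e_j,$$
and give all other slots the key $\mathbf 1$. Each key has norm at most $2n/r\le2G/\delta$. The mean key is $(r/n)\mathbf 1$, which has norm at most $1$.

Delete a uniformly random group $J$. The remaining mean key is $\mathbf 1-\sum_{j\ne J}e_j=e_J$, so the remaining average points at $J$. Lemma 4 applies to both averages.

Suppose that at most $NQ_0/16$ queries precede the deletion and at most $Q_0/2$ follow it. The earlier queries are independent of $J$. By Markov's inequality, at most $Q_0/2$ of them enter door $J$ with probability at least $7/8$. Lemmas 5 and 6 then give $\mathbb E\|\nabla F(x)\|^2\ge3\epsilon^2$. Since $NQ_0=\Omega(aS)$ and $Q_0=\Omega(S)$, the theorem follows. ∎

### C.3 Proof of Theorem 5

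Divide time into $N=\lfloor U/(2w)\rfloor\ge U/(4w)$ periods of length $2w$, and use zero losses in any remaining rounds. It suffices to prove the two terms separately.

*The term $U\mu$.* Use the wide version with $n=w$, $\Delta=B$, $K=K_0$ and $\delta^2=\mu/64$. Since $w\ge\Lambda^4$, we have $\delta^3\le G^3\Lambda/w\le(G/\Lambda)^3$, so the construction applies. By (3) and the definition of $\mu$,
$$Q_0\ge\tfrac16\min\{64kw,\,512kw\}\ge8kw .$$

In period $j$, present the components of the $w$ slots twice in cyclic order, all with key $e_j$. By Lemma 4, these losses are $L$-smooth, $G$-Lipschitz and bounded by $B$ on $K_0$. During the last $w$ rounds of the period, $F_t$ points at $j$.

At most $kU/Q_0\le N/2$ doors are entered more than $Q_0$ times. Lemmas 5 and 6 give
$$\mathbb E\,\mathrm{Reg}_w(U)\ge\frac78\cdot\frac N2\cdot w\,c_1^2\delta^2=\Omega(U\mu).$$

*The term $UG^2/w^2$.* This bound is due to Hazan et al. (2017), and we repeat their argument with our scaling. Take $K=[-B/G,B/G]$. Begin each period with $\lfloor w/2\rfloor$ pairs of losses $(\sigma Gx,-\sigma Gx)$, using an independent uniform sign $\sigma$ for each pair. Fill the rest of the period with zeros.

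In the first round of a pair, $F_t(x)=\sigma Gx/w$, and $\sigma$ is independent of $x_t$. With probability at least $1/2$, the negative gradient points toward an endpoint at distance at least $B/G\ge\eta G/w$ from $x_t$. In that case, $|\mathcal GF_t(x_t)|=G/w$. The expected regret is therefore at least
$$N\Big\lfloor\frac w2\Big\rfloor\frac{G^2}{2w^2}=\Omega\Big(\frac{UG^2}{w^2}\Big).\qquad∎$$
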